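# Spend the Labels: Exactly Harmless Alignment via Label Exchange

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline preference optimization can leave a model worse than it found it. Rashidinejad and Tian (2024) traced this to two types of reward hacking, proposed a remedy for each, and left a joint guarantee open. We show that under the Bradley–Terry model the expected damage can be made exactly zero, at every prompt and every sample size, while the model still learns. The tool is a discrete form of dynamic labels: whenever the model changes its response, it pays by flipping preference labels. Averaged over the labels, any such *label exchange* leaves the true KL-regularized optimal policy exactly invariant, although it never estimates the reward. Conversely, every rule for editing responses that never degrades a model is a label exchange. The equilibrium label exchange competes with every policy whose difference from the initial model is covered by the data. For finite-precision linear rewards of range one, its regret is optimal among harmless algorithms up to a factor $O(\sqrt{\log N})$. For tabular rewards it has a polynomial-time implementation. We also obtain zero expected harm on a given prompt distribution for every finite reward class.

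## 1 Introduction

Language models are commonly aligned by optimizing a reward inferred from pairwise preferences (Christiano et al., 2017; Rafailov et al., 2023). The inferred reward is noisy, and optimizing it can lower the true reward (Gao et al., 2023).

Rashidinejad and Tian (2024) studied this problem when the data do not come from the initial model. They separated *Type I* reward hacking, which promotes poorly covered bad responses, from *Type II* reward hacking, which demotes poorly covered good ones and so degrades the initial model. Their pessimistic objective POWER addresses Type I but provably suffers from Type II. Their dynamic labels address Type II and are analyzed for one isolated pair of responses. Their final algorithm trades one failure against the other.

We ask whether an algorithm can learn from noisy offline preferences and yet *never*, in expectation, make the model worse on *any* prompt. Confidence bounds do not answer this. They allow harm with probability $\delta$, and their rates diverge as $\delta\to0$. We show that the answer is yes and determine the price. Our contributions are as follows.

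**An exact law against Type II reward hacking.** We introduce label exchanges and prove that, for every set of compared pairs and every reward, they preserve the true optimal policy (Theorem 2). Each nat by which the law of the response departs from the initial model gains at least $\beta$ of true reward, where $\beta$ is the KL coefficient. For reversible exchanges, the true reward of the new response stochastically dominates that of the old one. No coverage or boundedness is needed. No other way of editing responses is safe for every starting model (Theorem 3).

**One inequality against both types.** The equilibrium label exchange, LEX, has a data-averaged policy $\bar\pi$ that satisfies, for all policies $\pi$ at once,
$$J_\beta(\bar\pi)\ \ge\ J_\beta(\pi)-O\!\Big(\frac{C(\pi)\,H_N}{\beta N}\Big)$$
(Theorem 4). Here $J_\beta$ is the true regularized objective and $H_N$ is the entropy of the sufficient statistic. The coefficient $C(\pi)$ measures how well the data cover $\pi-\pi_{\rm ref}$. It vanishes at the initial model, and there is no additive error term.

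**The price of harmlessness.** Every harmless algorithm must pay for the uncovered mass of the initial model (Proposition 1). It must also pay for the product of the two distribution shifts, coverage and KL divergence (Theorem 1). LEX matches both lower bounds, the second up to $O(\sqrt{\log N})$.

**General function approximation.** If harm is measured on one known prompt distribution, it can be removed exactly for every finite reward class, at the usual rate up to logarithmic terms (Theorem 5).

## 2 Background and Problem Formulation

### 2.1 Learning from Human Preference

**Data.** The prompt set $\mathcal X$ and response set $\mathcal Y$ are finite, and the initial model $\pi_{\rm ref}$ has full support. The *design* consists of $N$ triples $(x_i,y_i^0,y_i^1)$. Unless it is declared fixed, it is drawn i.i.d. from an unknown distribution $\mu$. Given the design, the labels $l_i\in\{0,1\}$ are independent, with
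$$\mathbb P(l_i=1)=\sigma\big(r^\star(x_i,y_i^1)-r^\star(x_i,y_i^0)\big),\qquad \sigma(u)=1/(1+e^{-u}).$$

**Performance metric.** For a prompt distribution $\rho$, let
$$J(\pi)=\mathbb E_{x\sim\rho,\,y\sim\pi}[r^\star(x,y)],\qquad J_\beta(\pi)=J(\pi)-\beta\,{\rm KL}(\pi\|\pi_{\rm ref}),$$
where the divergence is averaged over $\rho$. Throughout, $\beta=1/k$ for an integer $k\ge1$. The objective $J_\beta$ is maximized by $\pi^\star\propto\pi_{\rm ref}\,e^{kr^\star}$. A reward has *range* $R$ if $|r(x,a)-r(x,b)|\le R$ for all $x,a,b$.

**Reward class.** We assume $r^\star\in\mathcal R$. Fix features $\phi:\mathcal X\times\mathcal Y\to\mathbb R^d$ such that every $r\in\mathcal R$ has the form $\langle\theta,\phi\rangle$. A basis of the span of $\mathcal R$ always works, and one-hot features give the *tabular* case. Define the *score*
$$S(l)=\sum_i l_iz_i,\qquad z_i=\phi(x_i,y_i^1)-\phi(x_i,y_i^0).$$
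Given the design, the labels have law
$$P_\theta(l)\ \propto\ \exp\langle\theta,S(l)\rangle. \tag{1}$$

### 2.2 Harmlessness and Coverage

For an algorithm with output $\hat\pi$, write $\bar\pi=\mathbb E[\hat\pi]$. This is the law of the response when the randomness of the data is included, so $J(\bar\pi)=\mathbb E[J(\hat\pi)]$.

**Definition 1 (Harmless algorithm).** An algorithm that is not told $\rho$ is *harmless* if $J(\bar\pi)\ge J(\pi_{\rm ref})$ for every $r^\star\in\mathcal R$, every $\mu$ and every $\rho$.

Since $\rho$ may be a point mass, this protects every prompt, including those from tasks absent from the data.

A *plan* for $\pi$ gives, at each prompt, weights $\Gamma_x(a,b)\ge0$ with first marginal $(\pi_{\rm ref}-\pi)_+$ and second marginal $(\pi-\pi_{\rm ref})_+$.

**Definition 2 (Concentrability).** $C(\pi)$ is the infimum of the $C\ge0$ for which some plan satisfies, for all $t\in\mathbb R^d$,
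$$\mathbb E_{x\sim\rho}\sum_{a,b}\Gamma_x(a,b)\big[1-\cos\langle t,\phi(x,b)-\phi(x,a)\rangle\big]\ \le\ C\,\mathbb E_{\mu}\big[1-\cos\langle t,z_1\rangle\big]. \tag{2}$$

We have $C(\pi_{\rm ref})=0$. Also $C(\pi)$ is at most the density ratio $\max\rho(x)\Gamma_x(a,b)/\mu(x,a,b)$ of any plan. It depends only on feature differences, so it allows generalization to unseen prompts. As $t\to0$, (2) reduces to the usual comparison of second-moment matrices.

## 3 The Price of Harmlessness

First, harmlessness conflicts with competing against a covered policy when the initial model is itself uncovered.

**Proposition 1 (Uncovered mass).** *Consider one prompt and tabular rewards in $[0,1]$. Let $U$ be a set of responses that $\mu$ never compares. There is a reward for which every harmless algorithm has $J(\pi)-J(\bar\pi)\ge\pi_{\rm ref}(U)/2$ for all $\pi$ supported outside $U$.*

So no method whose regret vanishes under coverage of the comparator alone can be harmless. There is a second cost even when everything is covered.

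**Theorem 1 (Lower bound).** *Let $d\ge2$, $B\ge1$ and $N\ge1$ be integers, and let $C\ge1$ and $\kappa\ge\log16$. There is an instance with features in $\{0,\dots,B\}^d$, with $\mathcal R$ the linear rewards of range $1$, and with a policy $\pi$ satisfying $C(\pi)\le C$ and ${\rm KL}(\pi\|\pi_{\rm ref})=\kappa$, on which every harmless algorithm has*
$$J(\pi)-J(\bar\pi)\ \ge\ \frac12\min\Bigg\{1,\ \sqrt{\frac{C\,\kappa\, d\log(NB+1)}{3N\log(N+1)}}\Bigg\}.$$

Both proofs are in Appendix C. Taking $d=2$ and $B$ very large shows that covering numbers cannot control harmless learning. The precision of the features must enter the rate.

## 4 Against Type II Reward Hacking: Label Exchange

### 4.1 A Conservation Law for Dynamic Labels

In the two-response dynamics of Rashidinejad and Tian (2024, proof of Theorem 2), a linear combination of the logit gap and the soft label stays constant. We turn this observation into a definition, using a sampled response and binary labels.

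Fix the design and a prompt, and drop the prompt from the notation. A *state* is a pair $(y,l)\in\mathcal Y\times\{0,1\}^N$. Define
$$W(y,l)=k\,\phi(y)+S(l).$$

**Definition 3 (Label exchange).** A *label exchange* is a Markov kernel $Q$ on states that never changes $W$ and that leaves the measure $(y,l)\mapsto\pi_{\rm ref}(y)$ invariant. It is *reversible* if it satisfies detailed balance for this measure.

To answer a prompt, draw $a\sim\pi_{\rm ref}$, apply $Q$ to $a$ and the observed labels $l$, and return the new response $b$. Write $K(a,b\mid l)$ for the probability of this move, and put $\bar K=\mathbb E_lK$. Then $\hat\pi=\pi_{\rm ref}K$, and for a fixed design $\bar\pi=\pi_{\rm ref}\bar K$.

For a reversible example, propose a uniformly random response $b\ne a$ and a uniformly random set of $k$ comparisons. If all of them are wins of $b$ over $a$ at this prompt, then with probability $\min\{1,\pi_{\rm ref}(b)/\pi_{\rm ref}(a)\}$ move to $b$ and flip those $k$ labels. The evidence for the move is spent, so it cannot be used again however long the chain runs.

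### 4.2 Exact Guarantees

**Theorem 2 (Exact balance with the true reward).** *Fix any design, any $r^\star=\langle\theta,\phi\rangle$, and a label exchange at each prompt.*

1. *At every prompt, $\pi^\star\bar K=\pi^\star$. Hence $J_\beta(\pi_0\bar K)\ge J_\beta(\pi_0)$ for every starting policy $\pi_0$ and every $\rho$. In particular,*
$$J(\bar\pi)\ \ge\ J(\pi_{\rm ref})+\beta\,{\rm KL}(\bar\pi\|\pi_{\rm ref}).$$
2. *For every $\rho$ and $\delta\in(0,1)$, we have $\mathbb P\big(J(\hat\pi)\le J(\pi_{\rm ref})-\beta\log(1/\delta)\big)\le\delta$.*
3. *If the exchange is reversible, then for all responses $a,b$,*
$$\pi_{\rm ref}(a)\bar K(a,b)=e^{(r^\star(b)-r^\star(a))/\beta}\,\pi_{\rm ref}(b)\bar K(b,a). \tag{3}$$
*Consequently $\bar\pi(r^\star\le u)\le\pi_{\rm ref}(r^\star\le u)$ at every prompt and for every threshold $u$.*

The proof is in Appendix D.1. By (3), the expected net flow between any two responses points toward the truly better one. In particular, the total probability of the worst responses cannot increase, however rare they are and however little data concern them.

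### 4.3 Label Exchange Is Necessary

Call any kernel $K(a,b\mid l)$ an *editor*. Ordinary algorithms such as DPO are editors that ignore $a$.

**Theorem 3 (Characterization).** *Fix a design, a prompt and a nonempty open set $\Theta\subseteq\mathbb R^d$. An editor satisfies $J_\beta(\pi_0\bar K)\ge J_\beta(\pi_0)$ at this prompt, for all $\pi_0$ and all $\theta\in\Theta$, if and only if it comes from a label exchange.*

The proof is in Appendix D.2.

## 5 Against Type I Reward Hacking: Equilibrium Labels

### 5.1 LEX: Label Exchange at Equilibrium

Doing nothing is a label exchange, so it remains to find one that learns. We resample the state from the whole level set of $W$, with probability proportional to $\pi_{\rm ref}(y)$. This is a reversible label exchange. Let $\Omega(s)$ be the number of labelings with score $s$.

> **LEX.** Draw $a\sim\pi_{\rm ref}(\cdot\mid x)$. Return $b$ with probability proportional to
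> $$\pi_{\rm ref}(b\mid x)\;\Omega\big(S(l)-k[\phi(x,b)-\phi(x,a)]\big).$$

For intuition only, approximate $\Omega$ by a Gaussian with covariance $\Sigma=\frac14\sum_iz_iz_i^\top$. With $v=\phi(x,b)-\phi(x,a)$ and a least-squares estimate $\hat\theta$, the weight becomes
$$\pi_{\rm ref}(b\mid x)\exp\big(k\langle\hat\theta,v\rangle-\tfrac{k^2}{2}\|v\|^2_{\Sigma^{-1}}\big).$$
This is the usual exponential tilt, together with a penalty for uncertainty relative to the initial model's own sample.

### 5.2 Finite-Sample Guarantees

Let $H_N=H(S\mid\text{design})$ be the conditional Shannon entropy of the score. If $\phi$ takes values in $\{0,\dots,B\}^d$, then given the design each coordinate of $S$ takes at most $NB+1$ values. So
$$H_N\le d\log(NB+1). \tag{4}$$

**Theorem 4 (Joint guarantee).** *Let $r^\star$ have range $R$, and put $c_R=700(1+R)e^R$. For every $N$, $k$, $\mu$, $\rho$ and every policy $\pi$ with $C(\pi)<\infty$, LEX satisfies*
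$$J_\beta(\bar\pi)\ \ge\ J_\beta(\pi)-c_R\,\frac{C(\pi)\,H_N}{\beta N}.$$

The proof is in Appendix E. By data processing, it suffices to show that the labels can absorb the change from $\pi_{\rm ref}$ to $\pi$ at a small cost in relative entropy. They can, because one more comparison adds at most $H_N/N$ to the entropy of the score. Shifting the score by a typical comparison is therefore hard to detect.

**Corollary 1 (Unregularized regret).**

1. *Let the features lie in $\{0,\dots,B\}^d$. Given $C,\kappa>0$, put $A=c_RCd\log(NB+1)/N$ and $k=\lceil\sqrt{\kappa/A}\rceil$. Every $\pi$ with $C(\pi)\le C$ and ${\rm KL}(\pi\|\pi_{\rm ref})\le\kappa$ satisfies*
$$J(\pi)-J(\bar\pi)\le2\sqrt{\kappa A}+A.$$
2. *Let the prompts in the data follow $\rho$, with both responses drawn independently from an unknown policy $\pi_{\rm data}$. Let $u=\mathbb E_\rho\sum_y(\pi_{\rm ref}-C\pi_{\rm data})_+$ be the uncovered mass of the initial model. Every $\pi\le C\pi_{\rm data}$ satisfies*
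$$J(\pi)-J(\bar\pi)\le Ru+\beta\big({\rm KL}(\pi\|\pi_{\rm ref})+1\big)+\frac{2c_RCH_N}{\beta N}.$$

**Optimality.** For $R=1$, part 1 and the trivial bound of $1$ match Theorem 1 up to $O(\sqrt{\log(N+1)})$, jointly in $C,\kappa,d,B$ and $N$. The term $Ru$ in part 2 matches Proposition 1 up to a factor of two. Tuning $\beta$ affects only the rate, since LEX is harmless for every $k$.

**Real features.** Suppose $\phi\in[0,1]^d$ and $\|\theta\|_1\le L$. Rounding $\phi$ to multiples of $1/B$ changes each reward by at most $L/B$, and the law of the labels by at most $NL/B$ in total variation. LEX on the rounded features therefore has expected harm at most $(2+RN)L/B$, while $B$ enters (4) only logarithmically.

### 5.3 Monotonicity and Computation

At a fixed prompt, define the risk-averse utility $V(\pi)=-\mathbb E_{y\sim\pi}[e^{-r^\star(y)/\beta}]$.

**Proposition 2 (More training and more data never hurt $V$).** *Fix any design, prompt and reward.*

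1. *If a reversible label exchange is applied at the times of a rate-one Poisson process up to time $t$, then $V(\bar\pi)$ is nondecreasing in $t$.*
2. *For LEX, adding any comparison to the design does not decrease $V(\bar\pi)$.*
3. *The gain $V(\bar\pi)-V(\pi_{\rm ref})$ of LEX is at least half that of any label exchange.*

**Proposition 3 (Polynomial time).** *Suppose the features are tabular and $\pi_{\rm ref}$ is rational. For every $\epsilon\in(0,1)$ there is a reversible label exchange whose output is within $\epsilon$ of LEX in total variation, and whose expected running time is polynomial in the input size and $1/\epsilon$.*

Theorem 2 holds exactly for this implementation, and the bounds of Corollary 1 grow by at most $R\epsilon$. The proofs are in Appendices D.3 and E.5.

### 5.4 LEX Faced with the Hard Instances

Rashidinejad and Tian (2024, Propositions 1 and 2) use three instances with three arms, in which arm 3 is compared once and misleadingly. Under tabular LEX, a response that appears in fewer than $k$ comparisons keeps its probability exactly, because its win count cannot change by $k$. So for $k\ge2$ the misleading label leaves arm 3 untouched.

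In two of the instances the initial model is best in its softmax class, and Theorem 2 shows that LEX does at least as well in expectation. In the third, $r^\star=(1,0,0)$ and $\pi_{\rm ref}$ is uniform. Corollary 1 with $\pi=(\frac23,0,\frac13)$ gives $J(\bar\pi)\ge\frac23-O(\sqrt{\log N/N})$. For large $N$ this exceeds the best-in-class value $e/(2+e)$, which is possible because LEX is not confined to that class.

## 6 General Reward Classes on a Known Prompt Distribution

By Theorem 1, protecting every prompt cannot be paid for with metric entropy. Protecting one known $\rho$ is cheaper.

Let $\mathcal R$ be a finite class of rewards of range $R$ that contains $0$, and let $\rho$ have full support. Write $g_r(\pi)$ for the gain of $\pi$ over $\pi_{\rm ref}$ under the reward $r$, and put $\Delta_r=r(x,y^1)-r(x,y^0)$. Define
$$C_{\mathcal R}(\pi)=\max_{r\in\mathcal R}\frac{(g_{r^\star}(\pi)-g_r(\pi))_+}{\|\Delta_{r^\star}-\Delta_r\|_{L^2(\mu)}},\qquad \Lambda=\max_{x,y}\frac1{\rho(x)\pi_{\rm ref}(y\mid x)},$$
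with $0/0=0$. The first is the coefficient of Zhan et al. (2023) with baseline $\pi_{\rm ref}$. The quantity $\log\Lambda$ is the largest code length of a single prompt and response.

**Theorem 5 (Zero expected harm for finite classes).** *Let $\iota=\log|\mathcal R|+2\log(4(1+R)N^2\Lambda)$. There is an algorithm, given $\rho$ but not $\mu$, such that $J(\bar\pi)\ge J(\pi_{\rm ref})$ for every fixed design and every $r^\star\in\mathcal R$. For every $\mu$ and $\pi$, it also satisfies*
$$J(\pi)-J(\bar\pi)\le7e^R\,C_{\mathcal R}(\pi)\sqrt{\iota/N}+2R/N.$$

The proof is in Appendix F. It takes a pessimistic algorithm and replaces the constant and linear parts of its dependence on the labels by a small update that always helps.

## 7 Discussion

A finite preference dataset supports a step on the *true* alignment objective that is exactly non-decreasing, provided the labels are spent as they are used. Apart from a near-optimal statistical error, the trade-off between the two types of reward hacking reduces to the mass that the initial model places outside the data.

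The results have limits. They assume the Bradley–Terry model. The statements about KL divergence and stochastic dominance concern the data-averaged policy; for a single dataset we have the tail bound of Theorem 2. We give an efficient version of LEX only for tabular rewards, and we report no experiments. Finding rapidly mixing label exchanges for large feature spaces is the main open problem. By Theorem 2, any such exchange can be stopped after any fixed number of steps without harm.

## Appendix A: Additional Notation

Logarithms are natural, and $H_b$ is the binary entropy. For discrete laws we write $D^2(p,q)=\sum(\sqrt p-\sqrt q)^2$. We use the standard inequalities ${\rm TV}^2\le D^2\le{\rm KL}\le\chi^2$. We also use the fact that distinct exponentials $\theta\mapsto e^{\langle\theta,w\rangle}$ are linearly independent on any nonempty open subset of a vector space. At a fixed prompt, with $Z=\sum_y\pi_{\rm ref}(y)e^{kr^\star(y)}$,
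$$J_\beta(\pi)=\beta\log Z-\beta\,{\rm KL}(\pi\|\pi^\star). \tag{5}$$

## Appendix B: Related Work

**Offline preference optimization.** Guarantees under single-policy coverage are given by Zhan et al. (2023), Liu et al. (2024), Huang et al. (2024), Rashidinejad and Tian (2024) and Barla et al. (2026). The last of these also proves a tabular rate of order $1/(\beta N)$, for the realized policy rather than the averaged one. All are high-probability bounds with an error term, and none gives exact harmlessness. Label updates were used earlier in iterative data smoothing (Zhu et al., 2024).

**Safe and monotone learning.** High-probability improvement over a baseline is studied by Laroche et al. (2019) and Bhardwaj et al. (2023), among others. The relative pessimism in Appendix F is taken from this line and from Zhan et al. (2023). Exact expected improvement from numerical payoffs is classical for learning automata (Börgers et al., 2004). Bousquet et al. (2022) make classifiers monotone by using a small guaranteed gain to pay for rare errors, and Theorem 5 adapts that idea.

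**Markov chains driven by comparisons.** Sanborn and Griffiths (2007) and Fotakis et al. (2022) use a stream of fresh comparisons to sample from the Bradley–Terry weights. Fresh votes also drive the exact sampler of *When Metropolis and Hastings Meet Bradley and Terry* (2026). These are the closest precedents for Theorem 2. Koriyama and Liang (2026) take a Markov chain approach to alignment. A label exchange instead reuses one fixed dataset and shares it across prompts through the features. To our knowledge, the characterization in Theorem 3 and the rates in Theorems 1 and 4 have no counterpart in that work.

**Borrowed ideas.** The labels play the role of the heat bath in Creutz (1983) and in the thermal operations of Janzing et al. (2000). Parts 2 and 3 of Theorem 2 are analogues of the identities of Jarzynski (1997) and Crooks (1999). The Gaussian form of LEX resembles the penalty method of Ceperley and Dewing (1999). Walks that fix a sufficient statistic go back to Diaconis and Sturmfels (1998). Theorems 1 and 3 use the completeness argument from the theory of unbiased tests (Lehmann and Romano, 2005). Controlling shifts by entropy increments comes from the study of random walks (Kaimanovich and Vershik, 1983; Benjamini et al., 2015).

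## Appendix C: Proofs of the Lower Bounds

### C.1 Proof of Proposition 1

Let $r^\star$ and $r'$ both equal $1/2$ outside $U$. On $U$, let $r^\star=0$ and $r'=1$. The two rewards give the same law of the data, and hence the same $\bar\pi$. Harmlessness under $r'$ gives $\bar\pi(U)\ge\pi_{\rm ref}(U)$. Under $r^\star$, the regret is $\bar\pi(U)/2$. ∎

### C.2 Proof of Theorem 1

**The instance.** Put $M=N+1$, $j=1+\lfloor\log_MB\rfloor$ and $m=\lfloor d/2\rfloor j$. Since $\lfloor d/2\rfloor\ge d/3$ and $j\ge(1+\log_MB)/2$,
$$m\ge\frac{d\log(NB+1)}{6\log(N+1)}. \tag{6}$$
There are $m$ prompts $x=(g,i)$, with $1\le g\le\lfloor d/2\rfloor$ and $1\le i\le j$, and two responses $0$ and $1$. Set
$$\phi(x,0)=0,\qquad\phi(x,1)=z_x=e_{2g-1}+M^{i-1}e_{2g},\qquad\pi_{\rm ref}(1\mid x)=p=e^{-\kappa}.$$

We use only distributions $\mu$ on the triples $(x,0,1)$ and one filler triple that compares a response with itself. Let $n_x$ count the triples $(x,0,1)$, and let $w_x$ count those with label $1$. Fix $x=(g,i)$ and put $\psi(n,w)=\mathbb E[\hat\pi(1\mid x)\mid n,w]$. By sufficiency, $\psi$ depends neither on $\mu$ nor on the $m$ label probabilities.

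**Harmlessness fixes a conditional mean.** For all $\theta$ near $0$, harmlessness at $x$ gives $(\bar\pi(1\mid x)-p)\langle\theta,z_x\rangle\ge0$. By continuity, $\bar\pi(1\mid x)=p$ for all small $\theta\perp z_x$ and all $\mu$. The multinomial family is complete, so for each $n$ and each such $\theta$,
$$\sum_w\Big[\prod_{x'}\binom{n_{x'}}{w_{x'}}\Big]\big(\psi(n,w)-p\big)\exp\Big\langle\theta,\sum_{x'}w_{x'}z_{x'}\Big\rangle=0. \tag{7}$$

Two vectors $w,w'$ give the same exponential on $z_x^\perp$ exactly when $c=w-w'$ satisfies $\sum_{x'\ne x}c_{x'}z_{x'}=\lambda z_x$ for some real $\lambda$. Coordinate $2g-1$ then shows that $\lambda$ is an integer with $|\lambda|\le N$. Each even coordinate gives a vanishing combination of distinct powers of $M$, with integer coefficients of absolute value at most $N<M$. All these coefficients are zero, since the lowest nonzero one would have to be divisible by $M$.

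So $w$ and $w'$ give the same exponential exactly when they agree outside $x$. Linear independence in (7) now yields
$$\mathbb E_{w_x\sim{\rm Bin}(n_x,1/2)}\,\psi(n,w)=p\quad\text{for every $n$ and every }(w_{x'})_{x'\ne x}. \tag{8}$$

**Two-point argument.** Let $\rho$ be uniform. Let $\mu$ give mass $1/(Cm)$ to each $(x,0,1)$ and the rest to the filler. Let $\pi$ always answer $1$. Then ${\rm KL}(\pi\|\pi_{\rm ref})=\kappa$, and the density-ratio bound gives $C(\pi)\le C$.

Take $\theta=\Delta\sum_ge_{2g-1}$ with $\Delta=\min\{1,\sqrt{2C\kappa m/N}\}$, so that every reward gap equals $\Delta$. Let $\mathbb P$ be the law of the data. Let $\mathbb P'$ be the same law with fair labels at $x$. By (8), $\mathbb E'[\hat\pi(1\mid x)]=p$.

Put $q=\bar\pi(1\mid x)$. Data processing and ${\rm KL}({\rm Ber}(\sigma(\Delta))\|{\rm Ber}(1/2))\le\Delta^2/8$ give
$$q\kappa-\log2\le{\rm KL}({\rm Ber}(q)\|{\rm Ber}(p))\le{\rm KL}(\mathbb P\|\mathbb P')\le\frac{N\Delta^2}{8Cm}\le\frac\kappa4.$$
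Since $\kappa\ge4\log2$, we get $q\le1/2$. This holds at every prompt, so the regret is at least $\Delta/2$. Now apply (6). ∎

## Appendix D: Proofs for Label Exchange

### D.1 Proof of Theorem 2

Let $\nu^\star=\pi^\star\otimes P_\theta$. By (1),
$$\nu^\star(y,l)\ \propto\ \pi_{\rm ref}(y)\exp\langle\theta,W(y,l)\rangle. \tag{9}$$
The exponential is constant on each level set of $W$, and $Q$ stays within level sets. So $Q$ preserves $\nu^\star$. If $Q$ is reversible, it also satisfies detailed balance for $\nu^\star$.

*Part 1.* Summing over the labels gives $\pi^\star\bar K=\pi^\star$. By data processing, ${\rm KL}(\pi_0\bar K\|\pi^\star)\le{\rm KL}(\pi_0\|\pi^\star)$. Apply (5) and average over $\rho$.

*Part 2.* By part 1, at each prompt,
$$\sum_{a,b}\pi_{\rm ref}(a)\bar K(a,b)\,e^{k(r^\star(a)-r^\star(b))}=Z\sum_b\pi^\star(b)e^{-kr^\star(b)}=1.$$
Jensen's inequality over $(x,a,b)$, with the labels held fixed, gives $\mathbb E\,e^{k(J(\pi_{\rm ref})-J(\hat\pi))}\le1$. Markov's inequality gives the claim.

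*Part 3.* Summing detailed balance over the labels gives $\pi^\star(a)\bar K(a,b)=\pi^\star(b)\bar K(b,a)$, which is (3). Hence
$$\pi_{\rm ref}(r^\star\le u)-\bar\pi(r^\star\le u)=\sum_{r^\star(a)\le u<r^\star(b)}\big[\pi_{\rm ref}(a)\bar K(a,b)-\pi_{\rm ref}(b)\bar K(b,a)\big]\ge0.\qquad∎$$

### D.2 Proof of Theorem 3

Theorem 2 gives one direction. For the other, take $\pi_0=\pi^\star$. The maximizer of $J_\beta$ is unique, so $\pi^\star\bar K=\pi^\star$ for every $\theta\in\Theta$. By (9), for each $b$,
$$\sum_{a,l}\pi_{\rm ref}(a)K(a,b\mid l)\,e^{\langle\theta,W(a,l)\rangle}=\pi_{\rm ref}(b)\sum_{l'}e^{\langle\theta,W(b,l')\rangle}.$$
Comparing coefficients gives, for each $w$,
$$\sum_{(a,l):\,W(a,l)=w}\pi_{\rm ref}(a)K(a,b\mid l)=\pi_{\rm ref}(b)\,\Omega(w-k\phi(b)). \tag{10}$$

Define $Q$ by drawing $b\sim K(a,\cdot\mid l)$ and then a uniform $l'$ with $W(b,l')=W(a,l)$. By (10), such an $l'$ exists whenever $K(a,b\mid l)>0$. Dividing (10) by $\Omega(w-k\phi(b))$ shows that $Q$ preserves the measure in Definition 3. ∎

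### D.3 Proof of Proposition 2

Put $g=e^{-kr^\star}$, so that $\pi_{\rm ref}=Zg\pi^\star$. For any label exchange $Q$,
$$V(\bar\pi)=-Z\langle g,Qg\rangle_{L^2(\nu^\star)}.$$

*Part 1.* The kernel at time $t$ is $e^{t(Q-I)}$. The operator $I-Q$ is self-adjoint and nonnegative, so $\langle g,e^{t(Q-I)}g\rangle$ is nonincreasing.

*Part 2.* By (9), the LEX kernel is conditional expectation given $W$ under $\nu^\star$. So $\langle g,Qg\rangle=\mathbb E[\mathbb E[g\mid W]^2]$. A new comparison replaces $W$ by $W'=W+l_{N+1}z_{N+1}$, where the added term is independent of the old state. Thus $\mathbb E[g\mid W']=\mathbb E[\mathbb E[g\mid W]\mid W']$, whose second moment is no larger.

*Part 3.* Start from $\nu^\star$, and let $Y,Y'$ be the responses before and after applying $Q$. The gain equals $\frac Z2\mathbb E(g(Y)-g(Y'))^2$. Given $W$, the two responses have the same law, so the gain is at most $2Z\,\mathbb E\,{\rm Var}(g\mid W)$. Under LEX they are conditionally independent, and the gain equals $Z\,\mathbb E\,{\rm Var}(g\mid W)$. ∎

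## Appendix E: Finite-Sample Analysis of LEX

Write $P=P_\theta$. For the analysis only, form $2k$ disjoint blocks of $n=\lfloor N/(2k)\rfloor$ comparisons; the case $n=0$ is allowed. Given the design, let $p_j$ be the law of the score of block $j$, and define
$$h_j(v)=\sum_s\Big(\sqrt{p_j(s+v)}-\sqrt{p_j(s)}\Big)^2.$$
Let $\bar h(v)$ be the mean of $h_j(v)$ over the design. It does not depend on $j$.

### E.1 Shifting the Score

**Lemma 1.** *Fix the design and $v\in\mathbb R^d$. There is a randomized procedure that takes $l\sim P$ and either fails, with some probability $f$, or returns $l'$ with $S(l')=S(l)-kv$. It satisfies*
$$(1-f)\,{\rm KL}\big({\rm law}(l'\mid{\rm success})\|P\big)+f\,{\rm KL}\big({\rm law}(l\mid{\rm failure})\|P\big)+kRf\ \le\ (42+4R)\sum_{j=1}^{2k}h_j(v).$$

*Proof.* Call block $j$, with score $s$, *movable* if $p_j(s-v)\ge p_j(s)/4$, and *stuck* otherwise. To *move* a block, replace its labels by a uniform labeling with score $s-v$. Scan the blocks in order, moving each movable block until $k$ have been moved. Call the resulting labels $l'$, and declare failure if fewer than $k$ were moved.

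*One block.* A stuck score satisfies $p_j(s)\le4(\sqrt{p_j(s)}-\sqrt{p_j(s-v)})^2$. So block $j$ is stuck with probability $f_j\le4h_j(v)$.

After an attempt to move it, its score has law $q_j=\alpha+\gamma$, where
$$\alpha(s)=p_j(s+v)\,\mathbf 1\{p_j(s+v)\le4p_j(s)\},\qquad\gamma(s)=p_j(s)\,\mathbf 1\{s\text{ is stuck}\}.$$
Both terms vanish where $p_j$ does. Where $p_j(s)>0$,
$$\frac{(\alpha(s)-p_j(s))^2}{p_j(s)}\le9\Big(\sqrt{p_j(s+v)}-\sqrt{p_j(s)}\Big)^2.$$
If the indicator in $\alpha$ is $1$, this follows by factoring the difference of squares. If it is $0$, it follows from $\sqrt{p_j(s+v)}>2\sqrt{p_j(s)}$. Therefore
$${\rm KL}(q_j\|p_j)\le\chi^2(q_j\|p_j)\le18h_j(v)+2f_j\le26h_j(v).$$
The labels of the block are uniform given its score, both before and after the attempt. So the same bound holds for the laws of the labels.

*All blocks.* Given the earlier output blocks, output block $j$ has a law that is a mixture of the attempted law and the original law. The chain rule and convexity give ${\rm KL}({\rm law}(l')\|P)\le26\sum_jh_j(v)$.

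Conditioning on a binary variable raises the average divergence by at most that variable's entropy. So the first term of the lemma is at most $26\sum_jh_j(v)+H_b(f)$. Failure is determined by $l$, so the second term equals $f\log(1/f)\le H_b(f)$.

*Failure.* Let $X$ be the number of stuck blocks. Failure means $X\ge k+1$. By independence,
$$f\le\frac{\mathbb E[X(X-1)]}{k(k+1)}\le\Big(\frac1k\sum_jf_j\Big)^2,\qquad\text{so}\qquad\sqrt f\le\frac4k\sum_jh_j(v).$$
Finally, $H_b(f)\le f\log(e/f)\le2\sqrt f$ and $f\le\sqrt f$. Thus
$$2H_b(f)+kRf\le(4+kR)\sqrt f\le(16+4R)\sum_jh_j(v).\qquad∎$$

### E.2 From Shifts to Regret

**Lemma 2.** *Fix the design, a prompt, a policy $\pi$ and a plan $\Gamma$. LEX satisfies*
$${\rm KL}(\pi_{\rm ref}\bar K\|\pi^\star)\le{\rm KL}(\pi\|\pi^\star)+(42+4R)\sum_{a,b}\Gamma(a,b)\sum_jh_j(\phi(b)-\phi(a)).$$

*Proof.* LEX generates its response from $W$ alone. It turns $\pi_{\rm ref}\otimes P$ into $\pi_{\rm ref}\bar K$, and $\nu^\star$ into $\pi^\star$. Let $\nu$ be any law on states under which $W$ has the same distribution as under $\pi_{\rm ref}\otimes P$. Data processing gives
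$${\rm KL}(\pi_{\rm ref}\bar K\|\pi^\star)\le{\rm KL}(\nu\|\nu^\star)={\rm KL}(\pi'\|\pi^\star)+\mathbb E_{y\sim\pi'}{\rm KL}(\nu(\cdot\mid y)\|P), \tag{11}$$
where $\pi'$ is the response marginal of $\nu$.

To construct $\nu$, add the mass $\min\{\pi,\pi_{\rm ref}\}$ to the diagonal of $\Gamma$. This gives a coupling of $\pi_{\rm ref}$ and $\pi$. Draw $(a,b)$ from it, and independently draw $l\sim P$. If $a=b$, output $(a,l)$. Otherwise apply Lemma 1 with $v=\phi(b)-\phi(a)$, and output $(b,l')$ on success and $(a,l)$ on failure. In every case $W$ is unchanged. Let $f_{ab}$ be the failure probability.

By convexity, the last term of (11) is at most the $\Gamma$-weighted sum of the first two terms of Lemma 1.

For the other term, note that
$$\pi'-\pi=\sum_{a,b}\Gamma(a,b)f_{ab}(\delta_a-\delta_b).$$
So $\pi'$ lies pointwise between $\pi$ and $\pi_{\rm ref}$. In particular, $\Gamma(a,b)>0$ implies $\pi'(a)\le\pi_{\rm ref}(a)$ and $\pi'(b)\ge\pi_{\rm ref}(b)$. Using ${\rm KL}(\pi\|\pi')\ge0$,
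$$\begin{aligned}{\rm KL}(\pi'\|\pi^\star)-{\rm KL}(\pi\|\pi^\star)&\le\sum_y(\pi'(y)-\pi(y))\log\frac{\pi'(y)}{\pi^\star(y)}\\&\le\sum_{a,b}\Gamma(a,b)f_{ab}\Big[\log\frac{\pi_{\rm ref}(a)}{\pi^\star(a)}-\log\frac{\pi_{\rm ref}(b)}{\pi^\star(b)}\Big].\end{aligned}$$
The bracket equals $k(r^\star(b)-r^\star(a))\le kR$. This contributes the third term of Lemma 1, and the claim follows. ∎

### E.3 Typical Shifts Are Cheap

**Lemma 3.** *For the feature difference $z$ of a fresh triple from $\mu$, we have $\mathbb E\,\bar h(z)\le8e^RkH_N/N$.*

*Proof.* Let $S_i$ be the score of the first $i$ comparisons, and let $H_i=H(S_i\mid\text{design})$. Given the design, the labels are independent, so
$$\delta_i:=H_{i+1}-H_i=I(l_{i+1};S_{i+1}\mid\text{design})\ge0.$$

For $i\ge1$, the score $S_{i+1}$ is obtained from $S_{i+1}-l_1z_1$ by adding conditionally independent noise. Data processing and the i.i.d. design give $\delta_i\le\delta_{i-1}$. Since $N/(2k)<n+1\le N$,
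$$\delta_n\le\frac{H_{n+1}}{n+1}\le\frac{2kH_N}N.$$

Now fix the design, and put $z=z_{n+1}$ and $\lambda=\sigma(\langle\theta,z\rangle)$. Let $p$ and $p'$ be the laws of $S_n$ and $S_n+z$, and let $q=(1-\lambda)p+\lambda p'$. The mutual information equals
$$(1-\lambda){\rm KL}(p\|q)+\lambda\,{\rm KL}(p'\|q)\ge(1-\lambda)D^2(p,q)+\lambda D^2(p',q)\ge\lambda(1-\lambda)D^2(p,p').$$
The last step minimizes a quadratic over the vector $\sqrt q$. Since $|\langle\theta,z\rangle|\le R$, we have $\lambda(1-\lambda)\ge e^{-R}/4$. Averaging over the design gives $\delta_n\ge\frac14e^{-R}\,\mathbb E\,\bar h(z)$. ∎

### E.4 Proofs of Theorem 4 and Corollary 1

*Theorem 4.* Take $C>C(\pi)$ and a plan satisfying (2). For a finitely supported $u:\mathbb R^d\to\mathbb R$ and $t\sim\mathcal N(0,\tau^2I)$, the cross terms vanish as $\tau\to\infty$, so
$$\mathbb E\Big|\sum_su(s)e^{i\langle t,s\rangle}\Big|^2\to\sum_su(s)^2.$$
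Taking $u=\sqrt{p_j(\cdot+v)}-\sqrt{p_j}$ gives
$$h_j(v)=\lim_{\tau\to\infty}\mathbb E_t\Big[2\Big|\sum_s\sqrt{p_j(s)}\,e^{i\langle t,s\rangle}\Big|^2\big(1-\cos\langle t,v\rangle\big)\Big].$$

The weight multiplying $1-\cos\langle t,v\rangle$ is nonnegative and does not depend on $v$. Integrate (2) against it, pass to the limit, and average over the design. With Lemma 3, this gives
$$\mathbb E_{x\sim\rho}\sum_{a,b}\Gamma_x(a,b)\,\bar h(\phi(x,b)-\phi(x,a))\le C\,\mathbb E\,\bar h(z)\le\frac{8e^RCkH_N}N.$$

Average Lemma 2 over the design and over $\rho$. Convexity of KL and (5) give
$$J_\beta(\pi)-J_\beta(\bar\pi)\le\beta\,(42+4R)\cdot2k\cdot\frac{8e^RCkH_N}N\le c_R\frac{CH_N}{\beta N}.$$
Let $C$ decrease to $C(\pi)$. ∎

*Corollary 1.* Since $J(\bar\pi)\ge J_\beta(\bar\pi)$, Theorem 4 and (4) bound the regret in part 1 by $\kappa/k+kA\le2\sqrt{\kappa A}+A$.

For part 2, let $u_x$ be the uncovered mass at $x$, and define the policy
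$$\tilde\pi=(\pi_{\rm ref}-C\pi_{\rm data})_++(1-u_x)\pi.$$
Then $J(\tilde\pi)\ge J(\pi)-Ru$. By convexity and $u_x\log(1/u_x)\le1$, we have ${\rm KL}(\tilde\pi\|\pi_{\rm ref})\le{\rm KL}(\pi\|\pi_{\rm ref})+1$. Moreover,
$$|\tilde\pi-\pi_{\rm ref}|=\big|(1-u_x)\pi-\min\{\pi_{\rm ref},C\pi_{\rm data}\}\big|\le C\pi_{\rm data}.$$

The function $c(a,b)=1-\cos\langle t,\phi(x,b)-\phi(x,a)\rangle$ is a squared pseudometric, so $c(a,b)\le2c(a,y)+2c(y,b)$. Averaging over $y\sim\pi_{\rm data}$, any plan for $\tilde\pi$ satisfies
$$\sum_{a,b}\Gamma_x(a,b)c(a,b)\le2\sum_a|\tilde\pi-\pi_{\rm ref}|(a)\,\mathbb E_yc(a,y)\le2C\,\mathbb E_{a,y\sim\pi_{\rm data}}c(a,y).$$
Thus $C(\tilde\pi)\le2C$. Apply Theorem 4 to $\tilde\pi$. ∎

### E.5 Proof of Proposition 3

We use the theorem of Jerrum, Sinclair and Vigoda (2004). The number of perfect matchings of a bipartite graph can be estimated within a factor $e^{\pm\eta}$, with probability $1-\delta$, in time polynomial in the size of the graph, $1/\eta$ and $\log(1/\delta)$. We pass from counting to sampling as in Jerrum, Valiant and Vazirani (1986).

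**Counting.** Fix the prompt. Self-comparisons and comparisons at other prompts contribute a common factor to the weights of LEX, so we leave their labels unchanged.

Fix the value of $W$, a response $b$, and an initial segment of the other labels. A completion assigns a winner to each remaining comparison so that each response $y$ wins a prescribed number $c_y$ of times. There is none if some $c_y<0$. Otherwise, join each remaining comparison to $c_y$ copies of each of its two responses $y$. The number of perfect matchings of this graph is $\prod_yc_y!$ times the number of completions.

There are at most $|\mathcal Y|2^{N+1}$ such counts. Draw one random string, and use it whenever a count is estimated, with
$$\eta=\frac{\epsilon}{12(N+1)},\qquad\delta=\frac{\epsilon}{|\mathcal Y|2^{N+2}}.$$
Detect zero counts exactly by bipartite matching, and raise all other estimates to at least $1$. With probability at least $1-\epsilon/2$, all estimates are accurate.

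**Sampling.** Propose $b$ in proportion to $\pi_{\rm ref}(b)$ times its estimated count. Then choose the labels one at a time in proportion to their estimated counts. The resulting law $q$ is positive on the level set, is computable at any state, and depends only on $W$ and the string. Accept the move from $(a,l)$ to $(b,l')$ with probability
$$\min\Big\{1,\frac{\pi_{\rm ref}(b)\,q(a,l)}{\pi_{\rm ref}(a)\,q(b,l')}\Big\}.$$

For every string, this Metropolis–Hastings step is a reversible label exchange. So is its average over strings.

For an accurate string, $q$ is pointwise within a factor $e^{\pm2(N+1)\eta}$ of the equilibrium law. The acceptance probability is then at least $e^{-4(N+1)\eta}$. So the step is within $6(N+1)\eta=\epsilon/2$ of equilibrium in total variation. Inaccurate strings add at most $\epsilon/2$. ∎

## Appendix F: Proof of Theorem 5

Put $\delta=(4(1+R)N^2\Lambda)^{-2}$, so that $\iota=\log(|\mathcal R|/\delta)$.

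**A pessimistic algorithm.** Let $\hat{\mathcal R}$ be the set of rewards whose likelihood is at least $e^{-\iota}$ times the maximum. Let $\pi_1$ maximize $\min_{r\in\hat{\mathcal R}}g_r(\pi)$, with ties resolved in favor of $\pi_{\rm ref}$.

For each fixed design, Markov's inequality and a union bound show that the true reward lies in $\hat{\mathcal R}$ with probability at least $1-\delta$. If $r\in\hat{\mathcal R}$, then $g_r(\pi_1)\ge0$. If $0\in\hat{\mathcal R}$, then $\pi_1=\pi_{\rm ref}$. Hence
$$\mathbb P_r(g_r(\pi_1)<0)\le\delta\quad(r\in\mathcal R),\qquad\mathbb P_0(\pi_1\ne\pi_{\rm ref})\le\delta. \tag{12}$$

Let $D_r^2$ be the value of $D^2$ between the laws of one sample under $r$ and under $r^\star$. Markov's inequality for the square root of the likelihood ratio gives $\mathbb P(r\in\hat{\mathcal R})\le e^{\iota/2-ND_r^2/2}$. So with probability at least $1-2\delta$, we have $r^\star\in\hat{\mathcal R}$ and $D_r^2\le3\iota/N$ for all $r\in\hat{\mathcal R}$.

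On this event $g_{r^\star}(\pi_1)\ge\min_{r\in\hat{\mathcal R}}g_r(\pi)$. Also $\|\Delta_r-\Delta_{r^\star}\|_{L^2(\mu)}\le4e^RD_r$, because $\sigma'\ge e^{-R}/4$ on $[-R,R]$. Therefore
$$J(\pi)-\mathbb E[J(\pi_1)]\le7e^RC_{\mathcal R}(\pi)\sqrt{\iota/N}+2R\delta. \tag{13}$$

**The repair.** Fix the design and put $\varepsilon_i=2l_i-1$. Under $\mathbb P_0$ these are independent fair signs. With $F=\pi_1-\pi_{\rm ref}$, define
$$F_1=\mathbb E_0F+\sum_i\varepsilon_i\,\mathbb E_0[\varepsilon_iF],\qquad L=\frac1{2N\Lambda}\sum_i\frac{\varepsilon_i}{\rho(x_i)}\big(\mathbf 1_{(x_i,y_i^1)}-\mathbf 1_{(x_i,y_i^0)}\big).$$
Output
$$\hat\pi=\Big(1-\frac1N\Big)(\pi_1-F_1)+\frac1N(\pi_{\rm ref}+L).$$
At each prompt, $F_1$ and $L$ sum to zero. Entrywise, $|L|\le\pi_{\rm ref}/2$, and (12) gives $|F_1|\le(N+1)\delta\le\pi_{\rm ref}/(2N)$. So $\hat\pi$ is a policy.

**Zero harm.** Fix $r\in\mathcal R$, and let $G=g_r(\pi_1)$, viewed as a function of $\varepsilon$. Let $G_1$ be its Fourier part of degree at most one, which is the value of $F_1$ under $r$. By (12),
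$$\mathbb E_0G^2\le R^2\delta,\qquad|G_1|\le(N+1)R\delta.$$

Let $\Delta_i$ be the reward gap of comparison $i$. Put $m_i=\mathbb E_r\varepsilon_i=\tanh(\Delta_i/2)$ and $s=\sum_im_i^2$. If $s\le1$, the Cauchy–Schwarz inequality gives
$$\mathbb E_r[G-G_1]=\sum_{|T|\ge2}\hat G(T)\prod_{i\in T}m_i\ \ge\ -R\sqrt\delta\,\sqrt{e^s-1-s}\ \ge\ -R\sqrt\delta\,s.$$
If $s>1$, then (12) gives $\mathbb E_r[G-G_1]\ge-(N+2)R\delta\ge-R\sqrt\delta\,s$.

Since $m_i\Delta_i\ge2m_i^2$, the expected value of $L$ under $r$ is at least $s/(N\Lambda)$. Hence
$$\mathbb E_r[g_r(\hat\pi)]\ \ge\ s\Big(\frac1{N^2\Lambda}-R\sqrt\delta\Big)\ \ge\ 0.$$

**Regret.** For every dataset, $J(\pi_1)-J(\hat\pi)\le R/N+(N+1)R\delta$. Add this to (13) and use $(N+3)\delta\le1/N$. ∎
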